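# The Exact Limits of Black-Box Adaptive Column Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Paul, Magdon-Ismail and Drineas boost an arbitrary relative-error column selection algorithm by calling it $t$ times on residual matrices. We determine the best guarantee of this kind, among bounds that depend continuously on the singular values, for every spectrum and every $t$. It is given by an explicit recursion. Our lower bound covers every residual obtained by removing or shrinking directions in the span of the selected columns, and two simple residuals attain it.

The known bound turns out to be exact on nearly flat spectra and exponentially loose on some others. If each call has rank parameter $k$ and accuracy $\epsilon$, no number of rounds guarantees more than one volume sample of about $k+k/\epsilon$ columns.

These lower bounds use an adversarial subroutine. We also treat the original algorithm with its leverage-score subroutine. With $c\ge 6k$ draws per round and $t\ge5$ rounds, its squared error can be $\Omega(k/c)\|A\|_F^2$ on matrices arbitrarily close to rank $tk$.

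## 1 Introduction

A few actual columns of a data matrix $A\in\mathbb R^{m\times n}$ are often a more useful summary than its singular vectors, because they keep the meaning of the original features. This leads to the following problem.

**Column Subset Selection Problem (CSSP).** Choose a few columns of $A$, forming a matrix $C$, so as to minimize $\|A-CC^+A\|_F^2$.

Relative-error algorithms come within a factor $1+\epsilon$ of the best rank-$k$ error using $c\approx 2k/\epsilon$ columns [2]. Paul, Magdon-Ismail and Drineas [1] showed that any such algorithm can be boosted. For the truncated residual described below, $t$ calls give

$$\mathbb E\|A-(CC^+A)_{tk}\|_F^2\le(1+\epsilon)\|A-A_{tk}\|_F^2+\epsilon\sum_{i=1}^{t-1}(1+\epsilon)^{t-i}\|A-A_{ik}\|_F^2. \tag{1}$$

If the sum could be dropped, a rank-$k$ algorithm would become a relative-error algorithm for rank $tk$. We ask how much of the sum is necessary, and whether another residual would do better. We also take up a question left open in [1]: how should the columns be divided among the rounds?

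### 1.1 Notation

We write $X_S$ for the columns of $X$ indexed by $S$, $X^+$ for the pseudoinverse, and $X_k$ for a best approximation of rank at most $k$. The matrices $[X,Y]$ and $[X;Y]$ are horizontal and vertical concatenations.

A *spectrum* is a nonincreasing, nonnegative, finitely supported sequence $\lambda=(\lambda_1,\lambda_2,\dots)$. Its *tails* $T_j(\lambda)=\sum_{i>j}\lambda_i$, for $j\ge0$, form a convex sequence. The spectrum of a matrix $X$ is the sequence of its squared singular values, and $T_j(X)=\|X-X_j\|_F^2$.

We use two standard facts, both also used in [1].

**(F1)** If $\operatorname{rank}Y\le r$, then $\sigma_j(X-Y)\ge\sigma_{j+r}(X)$.

**(F2)** Among matrices of rank at most $k$ with columns in $\operatorname{span}(C)$, the matrix $(CC^+X)_k$ is closest to $X$ in Frobenius norm. It equals $PX$ for an orthogonal projector $P$ of rank at most $k$ with range in $\operatorname{span}(C)$.

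### 1.2 Our Contribution: The Exact Worst Case

We study the algorithm of [1] with the choice of residual left free.

> **Algorithm 1: Adaptive selection with a residual rule**
>
> Start with $S=\emptyset$ and $E^0=A$. For $\ell=1,\dots,t$:
>
> 1. Call a CSSP-algorithm on $(E^{\ell-1},k,c)$ to get indices $S_\ell$.
> 2. Add $S_\ell$ to $S$, and put $C=A_S$.
> 3. Choose $M$ with $\|M\|_2\le1$ and $(I-CC^+)M=I-CC^+$. Put $E^\ell=MA$.

A *residual rule* is any way of making the choice in Step 3. It may be randomized, and may depend on $A$ and on the whole history. Projecting out any subspace of $\operatorname{span}(C)$ is allowed. By (F2), this includes:

- the **truncated** rule of [1], $E^\ell=A-(CC^+A)_{\ell k}$;
- the **full** rule of [3, 4], $E^\ell=A-CC^+A$;
- the **deflation** rule, $E^\ell=E^{\ell-1}-(C'C'^+E^{\ell-1})_k$, where $C'=(E^{\ell-1})_{S_\ell}$.

**Definition 1** (following [1]). A *black box with profile* $\epsilon(c,k)$ maps $(X,k,c)$ to $c$ column indices, possibly at random, so that the corresponding columns $C'$ of $X$ satisfy
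$$\mathbb E\|X-(C'C'^+X)_k\|_F^2\le(1+\epsilon(c,k))\,T_k(X).$$

When $\operatorname{rank}X\le k$, this simply asks for a spanning set. We fix a profile for which some black box exists, and use only pairs $(c,k)$ with $c\ge k$ and $0<\epsilon(c,k)<1$.

Let $\epsilon=\epsilon(c,k)$. For a spectrum $\mu$, let $x(\mu)$ be the largest $x\in[0,\mu_1]$ such that
$$\sum_{i\le k}\min(\mu_i,x)\le\epsilon\,T_k(\mu).$$
Define $\Phi(\mu)$ by capping the first $k$ entries of $\mu$ at $x(\mu)$ and sorting again. Finally, put
$$W_t(\lambda)=T_0(\Phi^t(\lambda)).$$

**Theorem 1.** *Fix $k,c,t$ and a spectrum $\lambda$.*

*(a) For every matrix $A$ with spectrum $\lambda$ and every black box, the full rule gives $\mathbb E\|A-CC^+A\|_F^2\le W_t(\lambda)$. The deflation rule gives the stronger bound $\mathbb E\|A-(CC^+A)_{tk}\|_F^2\le W_t(\lambda)$.*

*(b) For every $\delta>0$, there are a matrix $A$ with $\sum_j|\sigma_j^2(A)-\lambda_j|\le\delta$ and a black box such that every run of every residual rule ends with*
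$$\|A-CC^+A\|_F^2\ge W_t(\lambda)-\delta.$$

We will see that $W_t$ is continuous in the $\ell_1$ distance. It is therefore the smallest continuous function of the spectrum that a residual rule can guarantee for all black boxes.

**Corollary 1.** *Let $s=k+k/\epsilon$.*

*(i) $W_t(\lambda)$ is at most the right side of (1), with equality whenever $\epsilon T_k(\lambda)\le k\lambda_{tk}$.*

*(ii) As $t\to\infty$, $W_t(\lambda)$ decreases to*
$$\min\Big\{\frac{s}{s-r}\,T_r(\lambda):\ r=0\ \text{ or }\ k\le r<s\Big\}.$$

*(iii) Let $k=1$ and $\lambda=(2^{-1},\dots,2^{-\rho},0,\dots)$. For integers $4\le p<\rho$ with $p\epsilon\le1/8$, the least $t$ with $W_t(\lambda)\le2^{-p}$ is $\Theta\big(p+p^2/\log\frac1{p\epsilon}\big)$.*

The following table evaluates both bounds on flat spectra.

| Nonzero entries of $\lambda$ | Bound (1) | Exact worst case $W_t$ |
|---|---|---|
| $tk$ ones, $tk\le s$ | $s-(1+\epsilon)^t(s-tk)$ | the same |
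| $2k$ ones, $t\ge2$ | $\epsilon(1+\epsilon)^{t-1}k$ | $\epsilon^{t-1}(1+\epsilon)k$ |
| $\rho\ge s$ ones | at least $\rho$ | $\rho$, for every $t$ |

Next we let the parameters vary. A *schedule* is a list of pairs $(c_\ell,k_\ell)$, one for each round. It is fixed in advance but may be tuned to $\lambda$. Write $\epsilon_\ell=\epsilon(c_\ell,k_\ell)$.

**Theorem 2.** *Fix a schedule, a spectrum $\lambda$ and $\delta>0$. Let $K=\sum_\ell k_\ell$ and $\kappa=\min_\ell\epsilon_\ell/k_\ell$. There are a matrix $A$ with $\sum_j|\sigma_j^2(A)-\lambda_j|\le\delta$ and a black box such that every run of every residual rule ends with*
$$\|A-CC^+A\|_F^2\ge\min_{0\le r\le K}(1+\kappa r)\,T_r(\lambda)-\delta.$$

Our last result has no adversarial subroutine. It concerns **ADP-LVG** of [1], which combines the truncated rule with leverage-score sampling [5]. Each round draws $c$ independent indices. Index $j$ has probability $(VV^T)_{jj}/k$, where $V$ holds the top $k$ right singular vectors of the residual. Ties in singular value decompositions may be broken arbitrarily.

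**Theorem 3.** *For all $k\ge1$, $c\ge6k$, $t\ge5$ and $\delta>0$, there is a nonzero matrix $A$ with $\|A-A_{tk}\|_F^2\le\delta\|A\|_F^2$ on which $t$ rounds of ADP-LVG give, with probability at least $2/3$,*
$$\|A-CC^+A\|_F^2\ge\frac{k}{3000\,c}\,\|A\|_F^2.$$

**Comments.**

1. Truncation is essential to the proof in [1], but Theorem 1 shows that it gives no worst-case advantage. The older full rule is already optimal for every spectrum. We do not prove that the truncated rule always attains $W_t$.

2. Guruswami and Sinop [6] show that one volume sample of $c'$ columns satisfies $\mathbb E\|A-CC^+A\|_F^2\le\frac{c'+1}{c'+1-r}T_r(A)$ for all $r\le c'$. For integer $s$, the factors in Corollary 1(ii) are exactly these, with $c'=s-1$. When $\epsilon=2k/c$ we have $s<c$. Unlimited boosting then guarantees no more than a single volume sample of $c$ columns.

3. Suppose $\epsilon(c,k)=ak/c$ whenever this is below one, as holds for [2] with $a\approx2$. The factor in Theorem 2 is then $1+ar/\max_\ell c_\ell$. A single call with rank parameter $r$ and the whole budget has factor $1+ar/\sum_\ell c_\ell$. So if the rank parameter can be tuned, *one round is an optimal black-box schedule for every spectrum*. The gain shown in [1] is over a single call whose rank parameter stays at $k$.

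4. One batch of $tc$ columns sampled by squared norm has expected error at most $T_{tk}(A)+\frac kc\|A\|_F^2$ [7, 4]. By Theorem 3, ADP-LVG cannot improve this additive term by more than a constant factor in the worst case. In particular, it has no relative-error guarantee at rank $tk$, however large $c$ is.

5. The perturbation $\delta$ in Theorem 1(b) is needed. For $k=1$, two rounds of the full rule reconstruct a matrix of rank exactly two. The table shows that this property is unstable.

### 1.3 Related Work

Adaptive sampling was introduced in [4, 3] to reduce the additive error of [7]. The bound (1) is the only earlier guarantee we know for boosting an arbitrary relative-error algorithm. Our upper bound applies the interlacing step of [1] to all tails at once.

The lower bounds in [3, 2, 6] exhibit matrices with no good column subset. Ours concern what adaptive calls can find, and hold even when good subsets exist. Other recent work analyzes particular samplers. Examples are sampling by residual norms [8, 9] and the multi-stage determinantal method of Grigori and Xue [10]. These analyses use the sampling distribution, and they do not apply to an arbitrary black box.

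The closest work on black-box reductions is that of Jambulapati et al. [11], who study deflation for PCA under different oracle guarantees. Their tightness example tilts each eigenvector towards the null space, and we borrow that device. Our setting also requires the answers to be columns of one fixed matrix, and to remain valid for every residual rule.

## 2 Proof of Theorem 1

We begin with the map $\Phi$. For any $x\ge0$, capping the first $k$ entries of $\mu$ at $x$ and sorting produces the sequence
$$\max\{\mu_{j+k},\ \min(\mu_j,x)\},\qquad j\ge1. \tag{2}$$
To check this, let $b=\#\{j:\mu_j>x\}$ and $a=\max(b-k,0)$. Both sequences equal $\mu_{j+k}$ for $j\le a$, equal $x$ for $a<j\le b$, and equal $\mu_j$ for $j>b$.

**Lemma 1.** *Let $x=x(\mu)$ and $\mu'=\Phi(\mu)$.*

*(a) For all $j$, we have $\mu_{j+k}\le\mu'_j\le\mu_j$ and $\min(\mu'_j,x)=\min(\mu_j,x)$. Also $T_0(\mu')=\min\{T_0(\mu),(1+\epsilon)T_k(\mu)\}$.*

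*(b) The tails $T_j(\mu')$ form the greatest convex sequence bounded above by*
$$u_j=\min\{T_j(\mu),\ T_{j+k}(\mu)+\epsilon T_k(\mu)\}.$$

*(c) $x(\mu')\le x$.*

*Proof.* If $x=\mu_1$, then $\mu'=\mu$ and $T_0(\mu)\le(1+\epsilon)T_k(\mu)$. Otherwise the inequality defining $x$ is an equality, so $T_0(\mu')=(1+\epsilon)T_k(\mu)$. Together with (2), this proves (a).

By (a), we have $T_j(\mu')\le T_j(\mu)$ and
$$T_j(\mu')\le(1+\epsilon)T_k(\mu)-\sum_{i\le j}\mu_{i+k}=T_{j+k}(\mu)+\epsilon T_k(\mu).$$
If $x=\mu_1$, the first bound is an equality for every $j$. Otherwise the first is an equality for $j\ge b$, the second is an equality for $j\le a$, and $T_j(\mu')$ is affine on $a\le j\le b$. In either case, any convex sequence below $u_j$ is below $T_j(\mu')$. This proves (b).

Part (c) is clear if $x=\mu_1$. Otherwise, every $y\in(x,\mu'_1]$ satisfies
$$\sum_{i\le k}\min(\mu_i',y)>\sum_{i\le k}\min(\mu_i',x)=\epsilon T_k(\mu)\ge\epsilon T_k(\mu').\qquad\blacksquare$$

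Part (b) gives a comparison principle. For $\delta\ge0$,
$$T_j(\nu)\le T_j(\mu)+\delta\ \ \forall j\quad\Longrightarrow\quad T_j(\Phi\nu)\le T_j(\Phi\mu)+(1+\epsilon)\delta\ \ \forall j. \tag{3}$$
Indeed, $T_j(\Phi\nu)-(1+\epsilon)\delta$ is convex and lies below $u_j$. In particular, $W_t$ is continuous.

From now on, write $\mu^\ell=\Phi^\ell(\lambda)$.

**The upper bound.** Condition on $E=E^{\ell-1}$. Let $C'$ be the columns of $E$ chosen by the black box, and put $F=E-(C'C'^+E)_k$. By (F2), $T_j(F)\le T_j(E)$. By (F1) and Definition 1,
$$\mathbb E\,T_j(F)\le\mathbb E\|F\|_F^2-\sum_{i\le j}\sigma_{i+k}^2(E)\le T_{j+k}(E)+\epsilon T_k(E).$$
The deflation rule has $E^\ell=F$, and the full rule has $E^\ell=(I-C'C'^+)F$. So for either rule, both bounds hold with $E^\ell$ in place of $F$.

Suppose inductively that $\mathbb E\,T_j(E^{\ell-1})\le T_j(\mu^{\ell-1})$ for all $j$. Then $\mathbb E\,T_j(E^\ell)$ lies below the sequence $u_j$ formed from $\mu^{\ell-1}$. It is convex in $j$, being an average of convex sequences. Lemma 1(b) gives $\mathbb E\,T_j(E^\ell)\le T_j(\mu^\ell)$.

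Taking $\ell=t$ and $j=0$ proves the claim for the full rule. Under deflation, $A-E^t$ has rank at most $tk$ and columns in $\operatorname{span}(C)$, so (F2) completes the proof of Theorem 1(a).

**The lower bound.** We state the construction for a general schedule, since Theorem 2 uses it too.

**Lemma 2.** *Fix a schedule, a spectrum $\lambda\neq0$ and levels $x_1\ge\dots\ge x_t>0$. Define $\pi^0=\lambda$ and*
$$\pi^\ell_j=\max\{\pi^{\ell-1}_{j+k_\ell},\ \min(\lambda_j,x_\ell)\}.$$
*Suppose that, for every $\ell$,*
$$\beta_\ell:=\sum_{i\le k_\ell}\min(\lambda_i,x_\ell)\le\epsilon_\ell\,T_{k_\ell}(\pi^{\ell-1}). \tag{4}$$
*Then for every $\delta>0$ there are a matrix $A$ with $\sum_j|\sigma_j^2(A)-\lambda_j|\le\delta$ and a black box such that every run of every residual rule has $\|A-CC^+A\|_F^2\ge T_0(\pi^t)-\delta$.*

*Proof.* Choose $\alpha\in(0,1)$ with $\alpha^tT_0(\pi^t)\ge T_0(\pi^t)-\delta$. Since each $\beta_\ell$ is positive, we can choose $0<\gamma\le\min(1,\delta)$ with
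$$\sqrt{\alpha^\ell\beta_\ell}+\gamma\big(1+\sqrt{k_\ell}\big)\le\sqrt{\alpha^{\ell-1}\beta_\ell}\qquad(1\le\ell\le t). \tag{5}$$

*The matrix.* Let $\lambda$ have $\rho$ nonzero entries. Define $\rho\times\rho$ diagonal matrices
$$D_0=\operatorname{diag}(\lambda_j),\qquad D_\ell=\alpha^\ell\operatorname{diag}(\min(\lambda_j,x_\ell))\ \ (1\le \ell\le t),\qquad D_{t+1}=0.$$
They decrease with $\ell$, so we may set
$$G=\big[(D_0-D_1)^{1/2};\ (D_1-D_2)^{1/2};\ \dots;\ (D_t-D_{t+1})^{1/2}\big].$$
Let $P_\ell$ project onto the first $\ell\rho$ coordinates. Then $G^T(I-P_\ell)G=D_\ell$ for $0\le\ell\le t$.

Let the columns of $N_\ell$ lie in $\operatorname{range}(P_\ell)$ and form a finite $\gamma$-net of the ball of radius $\sqrt{\lambda_1}+1$ in that space. Put
$$A=[G,\ \eta N_1,\ \dots,\ \eta N_t,\ 0].$$
The zero block has $\max_\ell c_\ell$ columns, and $\eta>0$ satisfies $\eta\|[N_1,\dots,N_t]\|_F\le\gamma$. The matrix $AA^T-GG^T$ is positive semidefinite with trace at most $\gamma^2$. Hence the spectrum of $A$ is within $\delta$ of $\lambda$ in $\ell_1$, and $\|A\|_2\le\sqrt{\lambda_1}+1$.

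*The black box.* Consider an input $(X,k,c)$ where $X$ has the dimensions of $A$. Say that a set of $c$ indices has *type $h$* if at most $k$ of them are in the block $N_h$ and the rest are in the zero block. Say that it is *valid* if it satisfies the inequality of Definition 1 without the expectation.

The black box returns a valid set of the smallest possible type. If no valid set has a type, or if $X$ has other dimensions, it runs a fixed black box with the given profile. It therefore satisfies Definition 1 on all inputs.

*The run.* Let $\nu^\ell$ be the spectrum of $(I-CC^+)G$ after round $\ell$, so $\nu^0=\lambda$. We show by induction that the answer in round $\ell$ has type at most $\ell$, and that $\nu^\ell\ge\alpha^\ell\pi^\ell$ entrywise.

Let $E=MA$ be the input in round $\ell$, let $C$ be the columns selected earlier, and write $k=k_\ell$. The matrix $(I-CC^+)E=(I-CC^+)A$ contains $(I-CC^+)G$ as a submatrix. By the induction hypothesis and (4),
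$$\epsilon_\ell T_k(E)\ge\epsilon_\ell T_k(\nu^{\ell-1})\ge\alpha^{\ell-1}\beta_\ell. \tag{6}$$

Let $V$ hold the top $k$ right singular vectors of $E$. Form $Y$ by replacing each column of $P_\ell AV$ with a nearest column of $N_\ell$. The $k$ largest eigenvalues of $D_\ell$ sum to $\alpha^\ell\beta_\ell$, so
$$\|AV-Y\|_F\le\|(I-P_\ell)AV\|_F+\gamma\sqrt k\le\sqrt{\alpha^\ell\beta_\ell}+\gamma+\gamma\sqrt k.$$
Using $\|M\|_2\le1$, (5) and (6), we obtain
$$\|E-MYV^T\|_F^2=T_k(E)+\|M(AV-Y)\|_F^2\le(1+\epsilon_\ell)T_k(E).$$
The columns of $MY$ are multiples of at most $k$ columns of $E$ in the block $N_\ell$. By (F2), a valid set of type $\ell$ exists. So the answer has type at most $\ell$.

The answer adds at most $k$ dimensions to $\operatorname{span}(C)$, so (F1) gives $\nu^\ell_j\ge\nu_{j+k}^{\ell-1}$. Moreover, the new span lies in $\operatorname{range}(P_\ell)$. Thus $G^T(I-CC^+)G\succeq D_\ell$, which gives $\nu_j^\ell\ge\alpha^\ell\min(\lambda_j,x_\ell)$. These two bounds yield $\nu^\ell\ge\alpha^\ell\pi^\ell$.

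The final error is at least $T_0(\nu^t)\ge\alpha^tT_0(\pi^t)$. $\blacksquare$

We now deduce Theorem 1(b). If $T_k(\lambda)=0$, then $W_t(\lambda)=0$ and there is nothing to prove. Otherwise take $x_\ell=x(\mu^{\ell-1})$. By induction, each $x_\ell$ is positive and each $\mu^\ell$ has the same support as $\lambda$.

The levels are nonincreasing by Lemma 1(c). Lemma 1(a) then gives
$$\min(\mu^{\ell-1}_j,x_\ell)=\min(\lambda_j,x_\ell).$$
So $\pi^\ell=\mu^\ell$ by (2), and (4) is the inequality defining $x_\ell$. Lemma 2 completes the proof. $\blacksquare$

## 3 Proofs of Corollary 1 and Theorem 2

In this section, $T_j$ and $W_\ell$ without arguments refer to $\lambda$.

*Proof of Corollary 1(i).* Lemma 1(a) gives $\mu^{\ell-1}_j\ge\lambda_{j+(\ell-1)k}$, and hence
$$W_\ell\le(1+\epsilon)T_k(\mu^{\ell-1})\le(1+\epsilon)\big(W_{\ell-1}-T_{(\ell-1)k}+T_{\ell k}\big). \tag{7}$$
Unrolling from $W_0=T_0$ gives the right side of (1).

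Suppose $\epsilon T_k\le k\lambda_{tk}$. Then every level is at most $x_1\le\lambda_{tk}$. By (2), $\mu^\ell_j=\lambda_{j+\ell k}$ whenever $j+\ell k\le tk$. So the second inequality in (7) is an equality for $\ell\le t$. The first is also an equality, because $\epsilon T_k(\mu^{\ell-1})\le k\lambda_{tk}\le\sum_{i\le k}\mu_i^{\ell-1}$.

*Proof of (ii).* Let $\omega$ be the stated minimum, and note that $1/(1+\epsilon)=1-k/s$.

The spectra $\mu^\ell$ decrease entrywise to a limit $\mu^\infty$. Its sum $W$ satisfies $W\le(1+\epsilon)T_k(\mu^\infty)$. So its first $k$ entries average at most $W/s$, and the same holds for its first $r$ entries when $r\ge k$. Thus $W\le rW/s+T_r$. Since also $W\le T_0$, we get $W\le\omega$.

Conversely, choose $y\ge0$ so that $\nu_j=\min(\lambda_j,y)$ has sum $\omega$. Let $r=\#\{j:\lambda_j>y\}$, so $\omega=ry+T_r$.

- If $r\le k$, then $T_k(\nu)=T_k\ge\omega/(1+\epsilon)$.
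- If $r>k$, then $y\le\omega/s$. This is immediate for $r\ge s$, and for $r<s$ it follows from $T_r\ge(1-r/s)\omega$. Again $T_k(\nu)=\omega-ky\ge\omega/(1+\epsilon)$.

In both cases Lemma 1(a) gives $\Phi(\nu)=\nu$. By (3), $W_t\ge\omega$ for every $t$.

*Proof of (iii).* Iterating Lemma 1(b) gives $W_{i+h}\le2^{-h}+h\epsilon W_i$. With $h=p+2$ we have $h\epsilon\le3/16$, and therefore $W_{mh}\le2^{-p-1}+(h\epsilon)^m$. This proves the upper bound on the number of rounds.

For the lower bound, $W_t\ge\lambda_{t+1}$ forces $t\ge p-1$. Now put $h=\lfloor p/4\rfloor$ and $U_i=\min(W_i,2^{-p/2})$. For $i\ge1$, either $\mu^i$ is a fixed point of $\Phi$ or $x_i=W_i/s$. In the second case,
$$W_{i+h}\ge\sum_{j\le h}\min(\lambda_{j+h},x_i)\ge h\min(2^{-p/2},W_i/s).$$
So $U_{i+h}\ge(h/s)U_i$ in both cases. Since $U_1=2^{-p/2}$, we have $W_{1+mh}>2^{-p}$ whenever $m<p/(2\log_2(s/h))$. Finally, $\log(s/h)=\Theta(\log\frac1{p\epsilon})$. $\blacksquare$

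*Proof of Theorem 2.* Let $\omega=\min_{0\le r\le K}(1+\kappa r)T_r$. We may assume $T_K>0$, and then $T_K<\omega\le T_0$. Choose $x>0$ with
$$T_K+\sum_{i\le K}\min(\lambda_i,x)=\omega,$$
and set every level in Lemma 2 equal to $x$. Since $\pi^t_j\ge\max\{\lambda_{j+K},\min(\lambda_j,x)\}$, formula (2) gives $T_0(\pi^t)\ge\omega$. It remains to verify (4).

Let $r=\#\{i\le K:\lambda_i>x\}$, so $\omega=rx+T_r$. Fix $\ell$ and write $k=k_\ell$. We have
$$T_k(\pi^{\ell-1})\ge T_{\max(k,r)}.$$
For $r=K$, this follows from $\pi^{\ell-1}_{j+k}\ge\lambda_{j+K}$. For $r<K$, it follows from $\pi_j^{\ell-1}\ge\min(\lambda_j,x)=\lambda_j$ for $j>r$.

If $k\le r$, then $\omega\le(1+\kappa r)T_r$ gives $x\le\kappa T_r$, so $\beta_\ell=kx\le\kappa kT_r$. If $k>r$, then $\beta_\ell=\omega-T_k\le\kappa kT_k$. Since $\kappa k\le\epsilon_\ell$, condition (4) holds in both cases. $\blacksquare$

## 4 Proof of Theorem 3

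The construction uses nearly identical columns whose differences span slightly tilted copies of certain other columns, which we call hidden. Truncation removes these tilted directions from the residual before any hidden column is drawn. The error left by the tilt is then too small to attract leverage.

**The matrix.** Set
$$d=\lceil t/3\rceil,\qquad h=t-2d,\qquad q=\frac{k}{24c},\qquad L=200(tc)^2.$$
For $t\ge5$, we have $d\ge2$ and $t/7\le h\le d$.

Let $f\in\mathbb R^d$ be a unit vector with $f_1^2=1-q$ and $f_i^2=q/(d-1)$ for $i>1$. Put $R=\big(\tfrac12(I+ff^T)\big)^{1/2}$. Take a block diagonal matrix with $2k$ copies of $R$. In each block, replace the first column by $L$ copies of itself scaled by $L^{-1/2}$. Call the result $B$. Its repeated columns are *common*, and its other columns are *rare*.

The squared singular values of $B$ are $1$, with multiplicity $2k$, and $1/2$, with multiplicity $2k(d-1)$. Every unit right singular vector for the value $1$ has squared mass $q$ on the rare columns, and at most $1/L$ on each common column.

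Let $\phi=1-q/32$. Choose $\theta\in(1-q/8,\ 1-3q/32)$ different from all squared singular values of the finitely many matrices $B_SB_S^+B$.

Choose a matrix $\Gamma$ with $hk$ rows and as many columns as $B$, such that for every $S$ the space $Z_S=\Gamma_S(\ker B_S)$ has dimension $\min(hk,\dim\ker B_S)$. A generic $\Gamma$ has this property. Define
$$A(\eta)=\begin{pmatrix}B&0\\ \eta\Gamma&\sqrt\theta\,I_{hk}\\ 0&\sqrt{\phi-\theta}\,I_{hk}\end{pmatrix}.$$
The last $hk$ columns are the *hidden* ones.

The matrix $A(0)$ has rank $tk$, spectral norm $1$, and squared Frobenius norm less than $tk$. So for small $\eta>0$, the matrix $A=A(\eta)$ satisfies $T_{tk}(A)\le\delta\|A\|_F^2$ and $\|A\|_F^2\le tk$.

If no hidden column is selected, the last $hk$ rows of $C$ vanish. In that case
$$\|A-CC^+A\|_F^2\ge hk(\phi-\theta)\ge\frac{tk}{7}\cdot\frac q{16}\ge\frac{k}{3000c}\|A\|_F^2. \tag{8}$$
It remains to show that this happens with probability at least $2/3$.

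For $0\le\ell<t$, call an index set $S$ *$\ell$-good* if:

1. it contains no hidden column;
2. when $\ell\ge1$, it contains at least $(\min(\ell,h)+2)k$ common columns;
3. when $\ell\le h+1$, it contains at most $k(d-1)/2$ rare columns.

**Lemma 3.** *Let $\xi>0$, and let $\eta>0$ be sufficiently small. If the set selected after $\ell$ rounds is $\ell$-good, then the sampling distribution in round $\ell+1$ is within total variation distance $\xi$ of a distribution with no mass on hidden columns. When $\ell\le h$, the latter can be chosen to have mass $q$ on the rare columns and at most $1/L$ on each common column.*

*Proof.* There are finitely many pairs $(\ell,S)$, so fix one. By compactness, it suffices to examine limit points of the sampling distribution as $\eta\to0$, under arbitrary tie-breaking.

Split the coefficient vectors for $C$ into $\ker B_S$ and its orthogonal complement. The first part contributes $\{0\}\oplus Z_S\oplus\{0\}$ to $\operatorname{span}(C)$ for every $\eta>0$. The contribution of the second tends to $\operatorname{span}(B_S)\oplus\{0\}\oplus\{0\}$. Hence
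$$CC^+A(\eta)\ \longrightarrow\ X=\operatorname{diag}\big(B_SB_S^+B,\ [\sqrt\theta\,P_{Z_S};\,0]\big),$$
where $P_{Z_S}$ is the orthogonal projector onto $Z_S$.

The second block has the squared singular value $\theta$ with multiplicity $\dim Z_S$. The common columns of $B$ span only $2k$ dimensions, so condition 2 gives $\dim Z_S\ge\min(\ell,h)k$.

We next count the squared singular values of the first block that exceed $\theta$. Each copy of $R$ contributes at most one, since $\theta>1/2$. So there are at most $2k$.

Suppose that $S$ contains at most half of the rare columns of some copy. Let $J$ index the columns of $R$ represented in $S$ from this copy. Every unit vector $z$ supported on $J$ has $g:=(f^Tz)^2\le1-q/2$, and so
$$\frac{\|R^2z\|^2}{\|Rz\|^2}=\frac{1+3g}{2(1+g)}\le1-\frac{1-g}4\le1-\frac q8<\theta.$$
The maximum of the left side is $\|R_JR_J^+R\|_2^2$, taken as zero if $J$ is empty. This copy therefore contributes no value above $\theta$. By condition 3, at most $k$ values exceed $\theta$ when $\ell\le h+1$.

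Pass to a subsequence along which $(CC^+A(\eta))_{\ell k}$ and the singular vectors $V$ of the residual converge. The first limit, $Y$, is a best approximation to $X$ of rank at most $\ell k$. The second spans a top-$k$ right singular space of $E=A(0)-Y$. The two blocks of $X$ share no nonzero singular value, so $Y=\operatorname{diag}(Y_1,Y_2)$. Also $E^TE\preceq A(0)^TA(0)$, by (F2).

*Case $\ell\le h$.* The value $\theta$ occurs at least $\ell k$ times, so $Y_1$ uses only values above $\theta$. Thus $\operatorname{rank}Y_1\le k$, and (F1) gives $\sigma_k(B-Y_1)\ge\sigma_{2k}(B)=1$. A top-$k$ right singular space of $E$ therefore lies in the right singular space of $A(0)$ for the value $1$. Its leverage distribution has all the required properties.

*Case $h<\ell\le t-1$.* Now $\theta$ occurs $hk$ times, and at most $(\ell-h)k$ values exceed it. So $Y_2$ is the entire second block of $X$, and $\operatorname{rank}Y_1\le(\ell-h)k\le(2d-1)k$. By (F1), $\sigma_k^2(B-Y_1)\ge1/2$. The second block of $E$ has squared spectral norm $\phi-\theta<1/2$. The hidden columns therefore have zero leverage. $\blacksquare$

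Apply the lemma with $\xi=\min(q/5,1/L)$. Stop the algorithm if, after some round $\ell<t$, the selected set is not $\ell$-good. Until then, each draw in the first $h+1$ rounds is rare with conditional probability at most $q+\xi\le k/(20c)\le1/120$. Consider four events for the stopped process.

- *A hidden column is drawn.* This has probability at most $tc\,\xi<0.01$.
- *A common column is drawn twice in the first $h$ rounds.* This has probability at most $2(tc)^2/L=0.01$.
- *More than $k(d-1)/2$ draws in the first $h+1$ rounds are rare.* By Markov's inequality, this has probability at most $\frac{h+1}{10(d-1)}\le0.3$.
- *For some $1\le\ell\le h$, at least half of the first $\ell c$ draws are rare.* This has probability at most $\sum_{\ell\ge1}2^{\ell c}\,120^{-\ell c/2}<0.01$.

With probability at least $2/3$, none of these events occurs. In that case, for each $1\le\ell\le h$, the first $\ell$ rounds select at least $\ell c/2\ge(\ell+2)k$ distinct common columns. All three conditions for a good set then hold after every round $\ell<t$, so the algorithm is never stopped. It selects no hidden column, and (8) applies. $\blacksquare$

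## 5 Conclusion

In the worst case, a call to a relative-error black box does not remove the top $k$ singular values of the residual. It only caps them. Iterating this operation gives the best continuous spectral guarantee available to any residual rule. A stronger guarantee must use more about the subroutine than its approximation factor, or use queries outside Algorithm 1. For leverage-score sampling with the truncated rule, an additive term of order $(k/c)\|A\|_F^2$ remains even though the subroutine is known.

Three questions are left open. Does the truncated rule attain $W_t$ on every spectrum? What is the exact worst case of ADP-LVG as $t$ grows? Does an analogue of Theorem 3 hold for the near-optimal subroutine of [2], whose second stage samples by residual norms?
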